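# The Exact Rate of Reconstruction in Sample Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who collects samples has to score them and then learn a distribution from them. Wei et al. (2021) use one variational estimate of an $f$-divergence for both purposes. For generator and discriminator classes with entropy exponent $\gamma<2$, they bound the error of the resulting $f$-GAN by $n^{-1/(2+\gamma)}\log n$. We determine how far this can be improved. For Besov balls of Hölder type, with a discriminator norm that combines scales in $\ell_r$, the worst-case rate of the $f$-GAN is
$$n^{-\min\left\{\frac{2}{2+\gamma},\ \frac{2-1/r}{\gamma}\right\}}.$$
This holds for every $\gamma>0$ up to constants, apart from a logarithm at two values of $\gamma$. The estimator therefore stops being minimax optimal at $\gamma=4r-2$, although $r$ affects neither the entropy exponent nor the minimax rate. For all $r>1$ and $\gamma>2$, it is polynomially more accurate than maximum likelihood on the same model. An arbitrarily small change of the discriminator norm can remove the whole advantage. The same analysis identifies which smooth misreports the $f$-scoring mechanism deters.

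## 1 Introduction

Sample elicitation (Wei et al., 2021) asks agents for draws from a distribution that they could not describe in full. Payments are computed from a variational estimate of an $f$-divergence, obtained by optimizing over a class of discriminators. The distribution is then reconstructed by minimizing the same estimate over a class of densities, which is the $f$-GAN.

Both guarantees are derived from the accuracy of the divergence estimate. They require covering numbers of order $\exp(\delta^{-\gamma})$ at radius $\delta$, with $\gamma<2$. For $\beta$-smooth functions of $d$ variables we have $\gamma=d/\beta$, so the dimension must be below $2\beta$. In higher dimension the discriminator overfits, and the estimate has error $\omega=n^{-1/\gamma}$ even when the two distributions are equal. One might expect smaller divergences to be invisible.

We show that the score can resolve much smaller divergences, and we find its limit. The limit depends on how the discriminator norm combines different scales. For an $\ell_r$ combination and $\gamma>2$, the worst-case divergence from the truth is $n^{-\rho}$, with $\rho$ as follows.

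| Estimator | $\rho$ | $\rho$ at $\gamma=12$ |
|---|---|---|
| Maximum likelihood | $1/\gamma$ | $1/12$ |
| $f$-GAN, $r=1$ | $1/\gamma$ | $1/12$ |
| $f$-GAN, $r=2$ | $\min\{2/(2+\gamma),\,3/(2\gamma)\}$ | $1/8$ |
| $f$-GAN, $r=\infty$ | $2/(2+\gamma)$, the minimax exponent | $1/7$ |

Every row can use the same class of densities. The discriminator classes grow with $r$, so here a larger discriminator class gives a better estimator.

The new exponent comes from a competition between scales. The discriminator earns about $\omega$ by fitting sampling noise at scale $n^{-1/d}$. If it gives a coarser scale a fraction $\theta$ of its norm, it loses about $\theta^r\omega$ on the noise and earns about $\theta D$ from a real discrepancy of divergence $D$. The discrepancy is thus charged only $\max_\theta(\theta D-\theta^r\omega)$. The generator can lower the score by about $\omega^2$ by spending its own norm on the same noise. It abandons the signal when the charge is smaller than this, which happens at $D\approx\omega^{2-1/r}$.

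**Related work.** The variational estimator is due to Nguyen et al. (2010), and the $f$-GAN to Nowozin et al. (2016).

Known minimax results for adversarial estimators prevent the discriminator from overfitting. Liang (2021), Singh et al. (2018) and Uppal et al. (2019) smooth the data first. Puchkin et al. (2024) tune network sizes to $n$, and obtain the exponent $2\beta/(2\beta+d)$ in Jensen–Shannon divergence. Stéphanovitch et al. (2024) keep the raw data and use a discriminator class much smaller than the Hölder ball.

For raw data and a full smoothness ball, the closest result is the upper bound $n^{-\beta/d}$ in the discriminator's metric (Liang, 2021, Theorem 3, for Sobolev balls). In our setting that argument gives $n^{-1/\gamma}$. We improve on it for every $r>1$ and prove matching lower bounds. Uppal et al. (2019) point out that the index we call $r$ is absent from their minimax bounds. We know of no earlier result in which it determines the exponent of a GAN.

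Birgé and Massart (1993) obtained the rate $n^{-1/\gamma}$ for minimum contrast estimators with $\gamma>2$, and showed that such estimators can be suboptimal. The idea that a constrained estimator sacrifices signal to fit noise belongs to that line of work; see also Chatterjee (2014) and Kur et al. (2023). Han (2021) gives classes for which no such loss occurs. Our likelihood theorem is an instance of the Birgé–Massart phenomenon, included to compare the two estimators on one model.

**Notations.** We write $\langle t,\mu\rangle=\int t\,d\mu$ and identify a function with the measure having that density. The total mass of $|\mu|$ is $\|\mu\|_{\rm TV}$. The conjugate of $r\in[1,\infty]$ is $r'$. Positive constants $c,C$ may change from line to line. They depend on $f$ and the function classes, but not on $n$ or the true density. All results are for $n$ larger than such a constant.

## 2 Preliminary

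### 2.1 Scoring and Reconstruction

Let $\Omega$ be the torus $[0,1)^d$. Let $\mathbb P_n$ be the empirical measure of $n$ independent samples from a density $p$. For a convex $f$ with conjugate $f^\dagger$, put $D_f(q\|p)=\int p\,f(q/p)$. Given a discriminator class $\Phi$, define
$$V^{\rm rec}(q)=\max_{t\in\Phi}\ \langle t,q\rangle-\langle f^\dagger(t),\mathbb P_n\rangle,\qquad V^{\rm pay}(q)=\max_{t\in\Phi}\ \langle t,\mathbb P_n\rangle-\langle f^\dagger(t),q\rangle .$$

The $f$-GAN estimator $\hat q$ is any minimizer of $V^{\rm rec}$ over a class $\mathcal Q$ of densities. The second score is that of Algorithm 1 of Wei et al. (2021). There $\mathbb P_n$ is the ground truth sample, and reports with density $q$ receive an average payment that is, after scaling, a constant minus $V^{\rm pay}(q)$.

We integrate against $q$ exactly, as in Liang (2021) and Uppal et al. (2019), whereas Wei et al. use $n$ draws from $q$. Remark 3.5 shows that order $n^2$ draws suffice for our conclusions in Section 3 when $\gamma>2$.

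### 2.2 Besov Balls

Fix $\beta>0$ and set $\gamma=d/\beta$. Take an orthonormal basis $\{\psi_{jk}\}$ of periodized, compactly supported wavelets of regularity greater than $\beta$ (Giné and Nickl, 2016, §4.3). Level $0$ consists of the constant $1$. Level $j\ge1$ consists of the wavelets of scale $2^{-(j-1)}$, whose number lies between $2^{jd}/2$ and $2^{jd}$. Put $e_{jk}=2^{-jd/2}\psi_{jk}$. There is a constant $K$ with $\sum_k|e_{jk}|\le K$ for every $j$.

For $t=\sum_jt_j$ with $t_j=\sum_kc_{jk}e_{jk}$, and for a finite signed measure $\mu$, define
$$b_j(t)=2^{j\beta}\max_k|c_{jk}|,\qquad a_j(\mu)=\sum_k|\langle e_{jk},\mu\rangle|,\qquad x_j(\mu)=2^{-j\beta}a_j(\mu).$$
The definitions give
$$\|t_j\|_\infty\le K2^{-j\beta}b_j(t),\qquad a_j(t)=2^{-jd}\sum_k|c_{jk}|\le2^{-j\beta}b_j(t),\qquad a_j(\mu)\le K\|\mu\|_{\rm TV},\tag{1}$$
$$\max\{\langle t_j,\mu\rangle: b_j(t)\le b\}=b\,x_j(\mu).\tag{2}$$

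The wavelet norm of the Besov space $B^\beta_{\infty,r}$ is $\|t\|_{(r)}=\|(b_j(t))_j\|_{\ell_r}$. By (2), its dual norm is $N(\mu)=\|(x_j(\mu))_j\|_{\ell_{r'}}$. For $r=\infty$ and noninteger $\beta$, this space is the $\beta$-Hölder space. Our classes are
$$\Phi_r=\{t:\|t\|_{(r)}\le M\},\qquad \mathcal Q=\Big\{q:\int q=1,\ \|q-1\|_{(s)}\le R\Big\}.$$
Both are convex and compact in the supremum norm, and both have entropy exponent $\gamma$. The minimax rate over $\mathcal Q$ in squared $L_2$ distance is $n^{-2/(2+\gamma)}$ (Giné and Nickl, 2016, Chapters 4–6).

## 3 Resolution of the Variational Score

### 3.1 Assumptions

We normalize $f(1)=f'(1)=0$. Subtracting a multiple of $u-1$ from $f(u)$ leaves $D_f$ unchanged and only shifts discriminators by a constant. Put $g(t)=f^\dagger(t)-t$, so that $g(0)=g'(0)=0$.

**Assumption 3.1.** We have $1\le s\le r\le\infty$ and $s<\infty$. In addition:

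1. The function $g$ is smooth, with $g''>0$, on an open interval containing all values of functions in $\Phi_r$.
2. We have $R\le M/2$, and $1/2\le q\le3/2$ for all $q\in\mathcal Q$.
3. The function $f$ is smooth, with $f''>0$, on an open interval containing all values of the ratios $q/p$ for $p,q\in\mathcal Q$. These ratios satisfy $\|f'(q/p)\|_{(s)}\le M/2$.

For the Kullback–Leibler choice $f(u)=u\log u-u+1$ and for the Pearson divergence, condition 1 holds for every $M$. For any $f$ that is smooth near $1$ with $f''(1)>0$, it holds for small $M$. Conditions 2 and 3 then hold for small $R$, by Fact C.4.

Thus density ratios are bounded, and the ideal discriminator $f'(q/p)$ belongs to $\Phi_r$. The hypotheses of the reconstruction theorem of Wei et al. all hold, except that $\gamma$ is unrestricted. Taylor's theorem gives $D_f(q\|p)\asymp\|q-p\|_2^2$ on $\mathcal Q$. Fixing $s=1$ lets one compare all values of $r$ on a single model.

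Assumption 3.1 is in force from now on. In this section $\Phi=\Phi_r$, and $V$ denotes either $V^{\rm rec}$ or $V^{\rm pay}$.

### 3.2 Upper Bound

Set
$$\varepsilon=n^{-1/(2+\gamma)},\qquad \omega=n^{-1/\gamma},\qquad \eta=\max\{\varepsilon^2,\ \omega^{2-1/r}\},$$
and multiply $\eta$ by $\log n$ if $\gamma\in\{2,4r-2\}$. Let $\theta=(\eta/\omega)^{r'-1}$ if $\gamma>2$ and $r>1$, and let $\theta=1$ otherwise.

**Theorem 3.2.** For every $p\in\mathcal Q$, with probability at least $1-1/n$,
$$V(q)-V(p)\ge\theta\,\big(c\,D_f(q\|p)-C\eta\big)\qquad\text{for all }q\in\mathcal Q.$$
In particular, $D_f(\hat q\|p)\le C\eta$.

For $\gamma<2$, this doubles the exponent of Wei et al. and removes the logarithm. The minimax exponent persists up to $\gamma=4r-2$, with classes that do not depend on $n$. The proof, in §A.1, shows that the reward from overfitting nearly cancels between $V(q)$ and $V(p)$.

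### 3.3 Lower Bound

The hard densities oscillate at one scale and use half of the permitted norm:
$$p^{(m)}=1+\frac R2\,2^{-m\beta}\sum_ke_{mk},\qquad m\ge1.$$

**Theorem 3.3.** Suppose $\gamma>4r-2$. There is a level $m=m(n)$, with $2^{-2m\beta}\asymp n^{-(2-1/r)/\gamma}$, for which the following holds. For every $p\in\mathcal Q$, with probability at least $1-1/n$, each $q\in\mathcal Q$ satisfying
$$V(q)\le\min_{\mathcal Q}V+c\,n^{-2/\gamma}$$
has $b_m(q)<R/4$. If $p=p^{(m)}$, each such $q$ has
$$D_f(q\|p)\ge c\,n^{-(2-1/r)/\gamma}.$$

The estimator suppresses level $m$ whatever the truth is, although the data suffice to estimate that level. Together with Theorem 3.2 and the minimax lower bound, this proves the rate in the abstract. The proof, in §A.2, follows both players' allocations of norm at a saddle point.

### 3.4 Elicitation with Ground Truth Samples

Wei et al. bound the gain from misreporting by twice the error of the divergence estimate. For misreports in $\mathcal Q$ and large $\gamma$, the gain is only of the order of the square of that error.

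**Corollary 3.4.** Suppose $\gamma>4r-2$ and $p\in\mathcal Q$. With probability at least $1-1/n$:

1. $V^{\rm pay}(p)\ge cn^{-1/\gamma}$, although $D_f(p\|p)=0$.
2. No $q\in\mathcal Q$ is paid more than $Cn^{-2/\gamma}$ above the truth.
3. Every $q\in\mathcal Q$ with $D_f(q\|p)\ge Cn^{-(2-1/r)/\gamma}$ is paid strictly less than the truth.

If $p=p^{(m)}$, the best-paid $q\in\mathcal Q$ gains at least $cn^{-2/\gamma}$ and has $D_f(q\|p)\ge cn^{-(2-1/r)/\gamma}$.

The proof is in §A.3. The best-paid $q$ depends on the ground truth sample. Statements 2 and 3 are therefore sharp as guarantees that hold simultaneously over $\mathcal Q$.

**Remark 3.5.** (1) The bound $D_f(\hat q\|p)\le C\eta$ also holds when $\hat q$ is a minimizer over any subset of $\mathcal Q$ containing $p$. (2) Let $\gamma>2$, and replace $\langle t,q\rangle$ by the average of $tq$ over $n'$ uniform points. By Fact C.4 and (5) below, $V^{\rm rec}$ changes uniformly by at most $C(n')^{-1/\gamma}$, with probability at least $1-1/n'$. Since $\theta\eta\ge\omega^2$, both theorems survive when $n'\ge Cn^2$. The same error bound holds for $V^{\rm pay}(q)$ computed from $n'$ independent reports with density $q$.

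## 4 Connection to Maximum Likelihood and Hölder Discriminators

Let $\tilde q$ maximize $\langle\log q,\mathbb P_n\rangle$ over $\mathcal Q$.

**Theorem 4.1.** Suppose $\gamma>2$. For every $p\in\mathcal Q$, we have $D_f(\tilde q\|p)\le Cn^{-1/\gamma}$ with probability at least $1-1/n$. For some $p\in\mathcal Q$ depending on $n$, we have $D_f(\tilde q\|p)\ge cn^{-1/\gamma}$ with probability at least $1-1/n$.

The proof is in §A.4. Hence the $f$-GAN beats maximum likelihood by a power of $n$ whenever $r>1$ and $\gamma>2$.

Since $\Phi_\infty$ gives the minimax exponent in every dimension, one might hope that any class comparable to a Hölder ball does too. This is false.

**Theorem 4.2.** Suppose $\gamma>2$ and $r=\infty$, and fix $\alpha\in(0,1)$. There is a norm $\|\cdot\|_*$, independent of $n$, with
$$\|t\|_{(\infty)}\le\|t\|_*\le(1+\alpha)\|t\|_{(\infty)},$$
such that both assertions of Theorem 4.1 hold for the $f$-GAN with discriminator class $\Phi_*=\{t:\|t\|_*\le M\}$.

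The proof is in §A.5. For $\gamma>2$, no guarantee better than $n^{-1/\gamma}$ can therefore follow from entropy, bounded ratios and membership of the ideal discriminator. This remains so if the discriminator class is convex and lies between two balls of $B^\beta_{\infty,\infty}$ with almost equal radii.

## 5 Concluding Remarks

On Besov balls, the reconstruction exponent of Wei et al. can be doubled, and their restriction $d<2\beta$ can be relaxed to $d\le(4r-2)\beta$. Beyond that dimension, the exact exponent is $(2-1/r)\beta/d$.

Our results concern well-specified models and wavelet norms. By Theorem 4.2, they do not transfer automatically to the Hölder norm defined through derivatives, whose rate we leave open. We also leave open the rate when the generator is represented by only $n$ draws.

## References

- H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.
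- L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 1993.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.
- E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.
- Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics*, 2021.
- G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023.
- T. Liang. How well generative adversarial networks learn distributions. *JMLR*, 2021. arXiv:1811.03179.
- X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.
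- S. Nowozin, B. Cseke and R. Tomioka. $f$-GAN: Training generative neural samplers using variational divergence minimization. *NeurIPS*, 2016.
- N. Puchkin, S. Samsonov, D. Belomestny, E. Moulines and A. Naumov. Rates of convergence for density estimation with generative adversarial networks. *JMLR*, 2024.
- S. Singh, A. Uppal, B. Li, C.-L. Li, M. Zaheer and B. Póczos. Nonparametric density estimation under adversarial losses. *NeurIPS*, 2018.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- A. Stéphanovitch, E. Aamari and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Annals of Statistics*, 2024.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- A. Uppal, S. Singh and B. Póczos. Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. *NeurIPS*, 2019.
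- J. Wei, Z. Fu, Y. Liu, X. Li, Z. Yang and Z. Wang. Sample elicitation. *AISTATS*, 2021. arXiv:1910.03155.

# Appendix

## A Proofs of Theorems

Both scores can be written as $V(q)=\max_{t\in\Phi}F(q,t)$, where
$$F(q,t)=\langle t,q-\mathbb P_n\rangle-\langle h(t),\pi_q\rangle .$$
For $V^{\rm rec}$, take $h=g$ and $\pi_q=\mathbb P_n$. For $V^{\rm pay}$, replace $t$ by $-t$, and take $h(t)=g(-t)$ and $\pi_q=q$. On the range of the discriminators,
$$ct^2\le h(t)\le Ct^2,\qquad |h'(t)|\le C|t|.\tag{3}$$

Put $\xi=\mathbb P_n-p$, $\sigma_j=\min\{1,(2^{jd}/n)^{1/2}\}$ and $\nu=(\log n/n)^{1/2}$. Let $J$ and $L$ be the largest integers with $2^{J(2\beta+d)}\le n$ and $2^{Ld}\le n$. Then
$$2^{-J\beta}\asymp\sigma_J\asymp\varepsilon,\qquad 2^{-L\beta}\asymp\omega,\qquad \nu=o(\varepsilon).$$
We use two lemmas, proved in §B.

**Lemma A.1.** For every $p\in\mathcal Q$, the following hold together with probability at least $1-1/n$.

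(a) $a_j(\xi)\le C(\sigma_j+\nu)$ for all $j$, and $a_L(\xi)\ge c$.

(b) For all $j\le2L$ and integers $1\le A\le n$,
$$\sum_k\big(|\langle e_{jk},\xi\rangle|-A/n\big)_+\le1/A+C\nu .$$

(c) Every $w$ in the span of the levels $j\le J$ satisfies $|\langle w,\xi\rangle|\le C\varepsilon\|w\|_2$. It also satisfies $\frac14\|w\|_2^2\le\langle w^2,\pi_q\rangle\le3\|w\|_2^2$ for all $q\in\mathcal Q$.

**Lemma A.2.** Let $S(\mu)=\|(x_j(\mu))_{j\ge1}\|_{\ell_{s'}}$ and $c_s=1-(1-4^{-s})^{1/s}>0$. Then $\max_{q\in\mathcal Q}\langle q-1,\pm\mu\rangle=RS(\mu)$. For $q\in\mathcal Q$ and $m\ge1$:

(a) If $b_m(q)\ge R/4$, then $RS(\mu)-|\langle q-1,\mu\rangle|\ge R\,\big(c_sS(\mu)-x_m(\mu)\big)$.

(b) If $b_m(q)<R/4$, then $\|q-p^{(m)}\|_2^2\ge R^22^{-2m\beta}/32$.

The rest of §A is deterministic on the event of Lemma A.1. We first record three consequences of part (a).

If $\gamma>2$, then $\nu=o(\varepsilon^2)$ and $\varepsilon^2=o(\omega)$. With $\kappa=\min\{\beta,d/2-\beta\}>0$, we obtain
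$$\sum_{j\le J}x_j(\xi)\le C\varepsilon^2,\qquad x_j(\xi)\le C2^{-j\beta}\sigma_j\le C\omega2^{-\kappa|j-L|}\quad(j>J),\tag{4}$$
and therefore
$$c\omega\le x_L(\xi)\le\sum_jx_j(\xi)\le C\omega.\tag{5}$$

Next, suppose $\mu=\pm\xi+v+\chi$, where $b_j(v)\le2R$ for $j\ge1$ and $\|\chi\|_{\rm TV}\le\Delta=o(1)$. For $m\le J$ we have $\sigma_m+\nu\le C2^{-m\beta}$. Hence (1) and the triangle inequality give
$$x_L(\mu)\ge c\omega,\qquad x_m(\mu)\le C2^{-m\beta}(2^{-m\beta}+\Delta)\quad(1\le m\le J).\tag{6}$$

### A.1 Proof of Theorem 3.2

Fix $q\in\mathcal Q$. Put $u=q-p$ and $w=\sum_{j\le J}u_j$. Then $\|w\|_{(r)}\le\|u\|_{(s)}\le2R\le M$, and $\|u-w\|_2\le C\varepsilon$.

**Case 1: $\gamma\le2$ or $r=1$.** Use the discriminator $\lambda w$, where $\lambda\le1/2$ is a small positive constant. By (3) and Lemma A.1(c),
$$V(q)\ge\lambda\|w\|_2^2-C\lambda\varepsilon\|w\|_2-C\lambda^2\|w\|_2^2\ge c\|u\|_2^2-C\varepsilon^2 .$$

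To bound $V(p)$, split $t\in\Phi_r$ as $t^-+t^+$, where $t^-$ contains the levels $j\le J$. We have $\|t^+\|_\infty\le C\varepsilon$ and $t^2\ge(t^-)^2/2-(t^+)^2$. Thus
$$F(p,t)\le C\varepsilon\|t^-\|_2-c\|t^-\|_2^2+C\varepsilon^2+M\sum_{j>J}x_j(\xi)\le C\varepsilon^2+C\sum_{j>J}2^{-j\beta}\sigma_j .$$
The last sum is $O(\varepsilon^2)$ for $\gamma<2$, $O(\varepsilon^2\log n)$ for $\gamma=2$, and $O(\omega)$ for $\gamma>2$. In the present case it is $O(\eta)$. Subtracting the two bounds proves the claim.

**Case 2: $\gamma>2$ and $r>1$.** Here $\eta=o(\omega)$, so $\theta\le1$. Let $H=\|(x_j(\xi))_{j>J}\|_{\ell_{r'}}$. By (5), $H\asymp\omega$. Using $h\ge0$, (4) and $(1+y)^{1/r'}\le1+y$, we get
$$V(p)\le MN(\xi)\le MH+M(C\varepsilon^2)^{r'}H^{1-r'}\le MH+C\theta\eta.\tag{7}$$

By (2), there is a function $\tau$ on the levels $j>J$ with
$$\|\tau\|_{(r)}=1,\qquad\langle\tau,-\xi\rangle=H,\qquad b_j(\tau)=(x_j(\xi)/H)^{r'-1}.$$
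For $r=\infty$, the last formula means $b_j(\tau)=1$.

Put $\Gamma=\sum_{j>J}b_j(\tau)2^{-2j\beta}$. By (1) and (2), $|\langle\tau,u\rangle|\le2R\Gamma$. We also have
$$\|\tau\|_\infty^2\le K^2\Big(\sum_{j>J}b_j(\tau)2^{-j\beta}\Big)^2\le C\Gamma .$$
For $r<\infty$, the last step is Cauchy–Schwarz, since (4) gives $\sum_jb_j(\tau)\le C$. For $r=\infty$, both of its sides are of order $\varepsilon^2$.

By (4),
$$\Gamma\le C\omega^{1-r'}\sum_{j>J}(2^{-j\beta}\sigma_j)^{r'-1}2^{-2j\beta}.$$
Between $J$ and $L$ the summands form a geometric progression. Its ratio is $2^{(d/2-\beta)(r'-1)-2\beta}$, which equals $1$ exactly when $\gamma=4r-2$. Its end terms have orders $(\varepsilon^2)^{r'}$ and $\omega^{r'+1}=(\omega^{2-1/r})^{r'}$. After $L$, the summands decrease geometrically. Since $L=O(\log n)$, in all cases
$$\Gamma\le C\omega^{1-r'}\eta^{r'}=C\theta\eta .$$

Now take $t=M\zeta\tau+\lambda\theta w$. Here $\lambda\le1$ is a small positive constant, $\zeta=(1-\theta^r)^{1/r}$ for $r<\infty$, and $\zeta=1$ for $r=\infty$. The two summands occupy disjoint levels, so $t\in\Phi_r$. For $r<\infty$, the identity $(r-1)(r'-1)=1$ gives $(1-\zeta)H\le C\theta^r\omega=C\theta\eta$. Also, (4) gives $|\langle w,\xi\rangle|\le C\varepsilon^2$. Consequently,
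$$\begin{aligned}F(q,t)&\ge M\zeta H-C\Gamma+\lambda\theta\|w\|_2^2-C\theta\varepsilon^2-C\|\tau\|_\infty^2-C\lambda^2\theta^2\|w\|_2^2\\&\ge MH+\theta\big(c\|u\|_2^2-C\eta\big).\end{aligned}$$
Combining this with (7),
$$V(q)\ge MN(\xi)+\theta\big(c\|u\|_2^2-C\eta\big).\tag{8}$$
Since $V(p)\le MN(\xi)$, the theorem follows. ∎

### A.2 Proof of Theorem 3.3

Here $r<\infty$, $\gamma>2$, $\eta=\omega^{2-1/r}$ and $\varepsilon^2=o(\eta)$. We first claim that
$$\min_{\mathcal Q}V\ge MN(\xi)-C\omega^2.\tag{9}$$
For $r>1$, this follows from (8), because $\theta\eta=\omega^2$.

For $r=1$, (4) and (5) show that $N(\xi)=\max_jx_j(\xi)$ is attained at a level within a constant of $L$. Choose $t\in\Phi_1$ on that level with $\langle t,-\xi\rangle=MN(\xi)$. Then $|\langle t,q-p\rangle|\le C\omega^2$ and $\|t\|_\infty^2\le C\omega^2$, which gives (9).

The function $F$ is continuous, affine in $q$ and concave in $t$. By Fact C.5 it has a saddle point $(\bar q,\bar t)$:
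$$F(\bar q,t)\le F(\bar q,\bar t)=\min_{\mathcal Q}V\le F(q,\bar t)\qquad(q\in\mathcal Q,\ t\in\Phi_r).$$

**Step 1: The discriminator is small and fits the noise.** Taking $q=p$ and using (9),
$$MN(\xi)-C\omega^2\le\langle\bar t,-\xi\rangle-\langle h(\bar t),\pi_p\rangle .$$
Since $\langle\bar t,-\xi\rangle\le MN(\xi)$, (3) and (5) give
$$\langle\bar t^{\,2},\pi_p\rangle\le C\omega^2,\qquad\langle\bar t,-\xi\rangle\ge c_1\omega.\tag{10}$$
The first bound also holds for $\pi_{\bar q}$, because $\pi_{\bar q}\le3\pi_p$.

As a function of $q$, $F(q,\bar t)$ equals $\langle q-1,\varphi\rangle$ plus a constant. Here $\varphi=\bar t$ for $V^{\rm rec}$, and $\varphi=\bar t-h(\bar t)$ for $V^{\rm pay}$. In the second case $\pi_p=p\ge1/2$. Hence in both cases
$$\|\varphi-\bar t\|_{\rm TV}\le C\omega^2.\tag{11}$$

**Step 2: Fine scales are worth $\omega^2$ to the generator.** By (4), there is a constant $W$ such that the levels with $|j-L|>W$ contribute at most $c_1\omega/2$ to $\langle\bar t,-\xi\rangle$. So some level $i$ with $|i-L|\le W$ satisfies $\langle\bar t_i,-\xi\rangle\ge c_2\omega$.

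The coefficients $c_{ik}$ of $\bar t_i$ satisfy $\max_k|c_{ik}|\le C\omega$. By (1), they also satisfy $\sum_k|c_{ik}|\le Cn\,a_i(\bar t)$. Lemma A.1(b) gives
$$c_2\omega\le\frac An\sum_k|c_{ik}|+\max_k|c_{ik}|\Big(\frac1A+C\nu\Big)\le CA\,a_i(\bar t)+C\omega\Big(\frac1A+\nu\Big).$$
Taking $A$ to be a large constant, we obtain $a_i(\bar t)\ge c\omega$. By (1) and (11),
$$S(\varphi)\ge x_i(\varphi)\ge c_3\omega^2.\tag{12}$$

**Step 3: Level $m$ is worth less.** Let $c_0\in(0,1)$ be a constant to be chosen. Let $m$ be the smallest level with $z:=2^{-2m\beta}\le c_0\eta$. For large $n$, we have $1\le m\le J$ and $z\ge2^{-2\beta}c_0\eta$.

By first-order optimality, $\bar t$ maximizes $\langle t,\mu\rangle$ over $\Phi_r$, where
$$\mu=-\xi+(\bar q-p)-h'(\bar t)\,\pi_{\bar q}.\tag{13}$$
The last term has total variation at most $C\omega$, by (3), (10) and Cauchy–Schwarz. Since $\omega\le\varepsilon\le C2^{-m\beta}$, (6) gives
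$$N(\mu)\ge c\omega,\qquad x_m(\mu)\le Cz.$$
These constants do not depend on $c_0$.

Equality holds throughout the chain
$$MN(\mu)=\langle\bar t,\mu\rangle\le\sum_jb_j(\bar t)x_j(\mu)\le MN(\mu).$$
For $r>1$, the equality case of Hölder's inequality gives $b_m(\bar t)=M(x_m(\mu)/N(\mu))^{r'-1}$. Therefore
$$x_m(\bar t)\le z\,b_m(\bar t)\le Cz^{r'}\omega^{1-r'}\le Cc_0\omega^2 .$$
For $r=1$ and small $c_0$, we have $x_m(\mu)<N(\mu)$, so equality forces $b_m(\bar t)=0$.

In either case, (11) yields $x_m(\varphi)\le C(c_0+2^{-m\beta})\omega^2$. By (12), we can fix $c_0$, independently of $p$, so that $x_m(\varphi)\le c_sS(\varphi)/2$ for large $n$.

**Step 4: The generator abandons level $m$.** Since $\bar q$ minimizes $F(\cdot,\bar t)$, Lemma A.2 gives $\langle\bar q-1,\varphi\rangle=-RS(\varphi)$. If $q\in\mathcal Q$ has $b_m(q)\ge R/4$, part (a) of that lemma gives
$$V(q)-\min_{\mathcal Q}V\ge F(q,\bar t)-F(\bar q,\bar t)=\langle q-1,\varphi\rangle+RS(\varphi)\ge\tfrac12Rc_sc_3\,\omega^2 .$$
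This proves the first assertion. The second follows from Lemma A.2(b). ∎

### A.3 Proof of Corollary 3.4

Statement 1 follows from (9) and (5). Statement 2 follows from (9) and $V(p)\le MN(\xi)$. Statement 3 follows from Theorem 3.2. Finally, $b_m(p^{(m)})=R/2$. Theorem 3.3 therefore shows that $V(p^{(m)})$ exceeds the minimum by at least $c\omega^2$, and it bounds the divergence of every minimizer from below. ∎

### A.4 Proof of Theorem 4.1

**Upper bound.** Optimality gives $\langle\log(\tilde q/p),\mathbb P_n\rangle\ge0$. By Fact C.4, $\|\log q\|_{(s)}\le C$ on $\mathcal Q$. Since the densities lie in $[1/2,3/2]$, (5) gives
$$c\|\tilde q-p\|_2^2\le\langle\log(p/\tilde q),p\rangle\le\langle\log\tilde q-\log p,\xi\rangle\le C\omega .$$

**Lower bound.** Let $m$ be the smallest level with $2^{-2m\beta}\le c_0\omega$, where $c_0\in(0,1)$. For large $n$, we have $1\le m\le J$. Take $p=p^{(m)}$ and write $\tilde q=1+v$.

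We have $\langle\log\tilde q,\mathbb P_n\rangle\ge0$, because $1\in\mathcal Q$. Also, $\log(1+v)\le v-2v^2/9$ for $|v|\le1/2$. Hence
$$\tfrac29\langle v^2,\mathbb P_n\rangle\le\langle v,\mathbb P_n\rangle\le R\big(S(\xi)+S(p)\big)\le C\omega .$$
The measure $\mu=\mathbb P_n/\tilde q$ therefore differs from $\xi+p$ by at most $C\sqrt\omega$ in total variation. By (6), $S(\mu)\ge c\omega$ and $x_m(\mu)\le C\sqrt{c_0}\,\omega$. Choose $c_0$ so that $x_m(\mu)<c_sS(\mu)$.

First-order optimality says that $\tilde q$ maximizes $\langle q-1,\mu\rangle$ over $\mathcal Q$. Lemma A.2(a) then forces $b_m(\tilde q)<R/4$, and part (b) completes the proof. ∎

### A.5 Proof of Theorem 4.2

Let $j_0$ be a positive integer to be chosen, and put $\ell(j)=\lfloor j/2\rfloor+j_0$. Define
$$\|t\|_*=\sup_j\big(b_j(t)+\alpha\,b_{\ell(j)}(t)\big).$$
This is a norm and satisfies the stated comparison. Since $\frac12\Phi_\infty\subset\Phi_*\subset\Phi_\infty$, the two estimates in Case 1 of §A.1 apply and give $D_f(\hat q\|p)\le C\omega$.

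For the lower bound, take $m=\ell(L)$ and $p=p^{(m)}$. Then $2^{-m\beta}\asymp2^{-j_0\beta}\sqrt\omega$, and $m\le J$ for large $n$. By Fact C.5, any minimizer $\hat q$ belongs to a saddle point $(\hat q,\bar t)$. Since $0\in\Phi_*$,
$$0\le\min_{\mathcal Q}V\le F(p,\bar t)\le C\omega-c\langle\bar t^{\,2},\mathbb P_n\rangle .$$
Define $\mu$ by (13), with $\hat q$ in place of $\bar q$. Applying (6) with $\Delta=C\sqrt\omega$ gives
$$x_L(\mu)\ge c\omega,\qquad x_m(\mu)\le C2^{-j_0\beta}\omega,$$
with constants independent of $j_0$. Fix $j_0$ so that $x_m(\mu)\le\alpha x_L(\mu)/2$.

The two levels $j$ with $\ell(j)=L$ are $2(L-j_0)$ and $2(L-j_0)+1$. By (1), both have $x_j(\mu)=o(\omega)$.

By first-order optimality and (2), the sequence $b_j=b_j(\bar t)$ maximizes $\sum_jb_jx_j(\mu)$ among nonnegative sequences satisfying
$$b_j+\alpha b_{\ell(j)}\le M\qquad\text{for all }j.$$
Suppose $y=b_m>0$. Set $b_m$ to zero and increase $b_L$ by $\alpha y$. At the two levels with $\ell(j)=L$, replace $b_j$ by $(b_j-\alpha^2y)_+$.

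The new sequence is feasible. The left side of constraint $L$ is unchanged. When $\ell(j)=L$, the left side of constraint $j$ is either unchanged or at most $\alpha M$. No other left side increases. The objective, however, increases by at least
$$y\big(\alpha x_L(\mu)-x_m(\mu)-o(\omega)\big)>0 .$$
This contradiction shows that $b_m(\bar t)=0$.

The function $\bar t$ is not constant, since otherwise $b_L$ could be increased. Thus $S(\bar t)>0=x_m(\bar t)$. As $\hat q$ minimizes $\langle q-1,\bar t\rangle$ over $\mathcal Q$, Lemma A.2 gives $b_m(\hat q)<R/4$ and $\|\hat q-p\|_2^2\ge c\omega$. ∎

## B Lemmas and Proofs

### B.1 Proof of Lemma A.1

Put $Z_{jk}=\langle e_{jk},\xi\rangle$. Since $p\le3/2$, we have $\mathbb EZ_{jk}^2\le\frac32\,2^{-jd}/n$. Hence $\mathbb Ea_j(\xi)\le C\sigma_j$ for $j\le L$. For $j>L$, we have $\sigma_j=1$ and $a_j(\xi)\le2K$ deterministically. The inequality $(|z|-y)_+\le z^2/(4y)$ shows that the sum in (b) has mean at most $1/A$.

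At level $L$, the facts $p\ge1/2$ and $\int e_{Lk}=0$ give $\mathbb EZ_{Lk}^2\ge2^{-Ld}/(2n)\ge cn^{-2}$. Expanding the fourth moment of an average and using $|e_{Lk}|\le K$,
$$\mathbb EZ_{Lk}^4\le C2^{-Ld}n^{-3}+3(\mathbb EZ_{Lk}^2)^2\le Cn^{-4}.$$
Hölder's inequality now gives
$$\mathbb E|Z_{Lk}|\ge(\mathbb EZ_{Lk}^2)^{3/2}(\mathbb EZ_{Lk}^4)^{-1/2}\ge c/n.$$
Summing over $k$, we get $\mathbb Ea_L(\xi)\ge c$.

Changing one sample changes $a_j(\xi)$, and each sum in (b), by at most $2K/n$. There are $O(n\log n)$ such quantities with $j\le2L$. By Fact C.1, all of them lie within $C\nu$ of their means with probability at least $1-1/(3n)$. This proves (a) and (b).

The span of the levels $j\le J$ has dimension $2^{Jd}$. Its elements satisfy $\|w\|_\infty\le C2^{Jd/2}\|w\|_2$, because $\sum_k\psi_{jk}^2\le K^22^{jd}$. The supremum of $\langle w,\xi\rangle$ over its $L_2$ unit ball has mean at most $(\frac32\,2^{Jd}/n)^{1/2}\le C\varepsilon$. Fact C.2 with $y=\log(3n)$ bounds this supremum by $C\varepsilon$, with probability at least $1-1/(3n)$.

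Finally, take an $L_2(p)$-orthonormal basis of this span. Its empirical Gram matrix has mean equal to the identity. It is a sum of independent positive semidefinite matrices of norm at most $C2^{Jd}/n\le C\varepsilon^2$. By Fact C.3, its spectrum lies in $[1/2,3/2]$ with probability at least $1-1/(3n)$. This proves (c) for $\pi_q=\mathbb P_n$. For $\pi_q=q$, use $1/2\le q\le3/2$. ∎

### B.2 Proof of Lemma A.2

The formula for the maximum follows from (2) and the duality of $\ell_s$ and $\ell_{s'}$.

If $b_m(q)\ge R/4$, the other levels of $q-1$ have norm at most $(R^s-(R/4)^s)^{1/s}=R(1-c_s)$. Hence $|\langle q-1,\mu\rangle|\le Rx_m(\mu)+R(1-c_s)S(\mu)$, which is (a).

If $b_m(q)<R/4$, every level-$m$ coefficient of $q-p^{(m)}$ has absolute value at least $2^{-m\beta}R/4$. There are at least $2^{md}/2$ of them, and $\|e_{mk}\|_2^2=2^{-md}$. This gives (b). ∎

## C Auxiliary Results

**Fact C.1** (Bounded differences; Boucheron et al., 2013, Chapter 6). Suppose a function $Z$ of $n$ independent variables changes by at most $B/n$ when one variable changes. Then $\Pr(|Z-\mathbb EZ|>y)\le2e^{-2ny^2/B^2}$.

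**Fact C.2** (Talagrand–Bousquet; Boucheron et al., 2013, Chapter 12). Let $Z=\sup_w\langle w,\mathbb P_n-p\rangle$, over a separable class of functions bounded by $U$ with variances at most $v$. With probability at least $1-e^{-y}$,
$$Z\le2\,\mathbb EZ+C\sqrt{vy/n}+CUy/n,$$
where $C$ is absolute.

**Fact C.3** (Matrix Chernoff; Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $D\times D$ matrices of norm at most $B$, whose sum has mean equal to the identity. The spectrum of the sum lies in $[1/2,3/2]$ with probability at least $1-2De^{-c/B}$, where $c$ is absolute.

**Fact C.4** (Products and composition; Bahouri et al., 2011, §2.8). For $\beta>0$ and $1\le s\le\infty$, we have $\|vw\|_{(s)}\le C\|v\|_{(s)}\|w\|_{(s)}$. If $G$ is smooth on a neighborhood of $[-U,U]$ and $G(0)=0$, then $\|G(v)\|_{(s)}\le C_{G,U}\|v\|_{(s)}$ whenever $\|v\|_\infty\le U$.

**Fact C.5** (Sion, 1958). A continuous convex–concave function on a product of compact convex subsets of normed spaces has equal minimax and maximin values. Any minimax point and any maximin point form a saddle point.
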